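\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}

\def\Rset{\mathbb R}
\def\C{{\mathcal C}}
\def\E{{\mathcal E}_d}
\def\U{{\mathcal U}}
\def\R{{\mathcal R}}
\def\GMM{{\mathcal D}\left(({\mathcal G}_d)_N\right)}
\def\VC#1{\mathrm{VCdim}(#1)}
\def\tp#1{{#1}^{\top}}
\def\norm#1{\|#1\|}
\def\diag{\mathrm{diag}}
\def\eps{\varepsilon}
\newcommand{\midc}{\;;\;}

\begin{document}
\begin{frontmatter}
\title{VC dimension of congruent ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akama and Irie proved that the class of all $d$-dimensional ellipsoids
has \textsc{vc} dimension $(d^2+3d)/2$. We show that the congruent copies
of a single ellipsoid already attain this value, provided that no
semi-axis length occurs more than $\max\{1,c_0d\}$ times. This hypothesis
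is optimal up to the absolute constant $c_0$. We also show that unions of
$N$ ellipsoids have \textsc{vc} dimension $(1/4+o(1))d^2N\log_2N$ as
$d,N\to\infty$, and we raise the lower bound of Akama and Irie for Gaussian
mixture models by a factor of order $\log N$.
\end{abstract}
\begin{keyword} VC dimension; congruent ellipsoids; unions of ellipsoids;
Gaussian mixture model\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\C$ be a class of subsets of $\Rset^d$ and let $X\subset\Rset^d$ be
finite. A member $S$ of $\C$ \emph{cuts out} the subset $X\cap S$. When all
subsets of $X$ arise in this way, $X$ is \emph{shattered} by $\C$. The
supremum of the sizes of shattered sets is the \emph{\textsc{vc} dimension}
$\VC{\C}$.

This number governs the sample size needed to learn a
class~\cite{BEHW} and bounds the size of its $\eps$-nets~\cite{Mat}. Its
exact value is $d+1$ for halfspaces~\cite{Mat} and for balls~\cite{Dud},
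and $\lfloor(3d+1)/2\rfloor$ for axis-parallel cubes~\cite{Des}. For the
class $\E$ of all $d$-dimensional ellipsoids, Akama and Irie~\cite{AI}
obtained the value $(d^2+3d)/2$. This is the number of parameters of an
ellipsoid, and their lower bound perturbs all the parameters independently.

For $E\in\E$, let $\C(E)$ be the class of images of $E$ under rotations and
translations, and let $m(E)$ be the largest number of semi-axes of $E$ that
have the same length. The result of Section~\ref{sec:congruent} is:

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that, for every $d\ge1$ and every
$d$-dimensional ellipsoid $E$ with $m(E)\le\max\{1,c_0d\}$,
\[
\VC{\C(E)}=(d^2+3d)/2 .
\]
If $m(E)\ge 15d/16+1$, then $\VC{\C(E)}<(d^2+3d)/2$.
\end{theorem}

As in \cite{AI}, ellipsoids are open: they are the sets
$\{x\midc \tp{(x-\mu)}A(x-\mu)<1\}$ with $A$ symmetric and positive
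definite. The equality in Theorem~\ref{main} holds, in particular, for every
ellipsoid with distinct semi-axes, however close it is to a ball. For
example, the congruent copies of any ellipse other than a disc shatter five
points. Note that $\C(E)$ has at most $d(d+1)/2$ parameters. The missing
degrees of freedom will come from the second-order effects of a rigid motion.

Section~\ref{sec:unions} treats the class $\C^{\cup N}$ of unions of $N$
members of $\C$, repetitions allowed. Logarithms are to base $2$. A general
bound of Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{BEHW} gives
$\VC{\E^{\cup N}}=O(d^2N\log N)$. The lower bound $\Omega(d^2N)$ follows
from \cite{AI}. The lower bound $\Omega(dN\log N)$, for $d\ge4$, follows
from the theorem of Csik\'os, Mustafa and Kupavskii~\cite{CMK} on unions of
halfspaces. We close the gap and find the leading constant.

\begin{theorem}\label{thm:unions}
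For all $d,N\ge2$ we have $\VC{\E^{\cup N}}=\Theta(d^2N\log N)$, with
absolute implied constants. When $d$ and $N$ tend to infinity, at any
relative rate,
\[
\VC{\E^{\cup N}}=\left(\tfrac14+o(1)\right)d^2N\log N .
\]
The same asymptotic formula holds for $\C(E)^{\cup N}$ if $m(E)=o(d)$.
\end{theorem}

The lower bound develops a system of rectangles due to Pach and
Tardos~\cite{PT} and Kupavskii, Mustafa and Pach~\cite{KMP}, which also
underlies \cite{CMK}. The order $N\log N$ in the plane is closely related to
recent lower bounds on $\eps$-nets for lines~\cite{HS} and for
axis-parallel ellipses~\cite{Nets}. We include a short proof of that case
and claim no novelty for it.

In Section~\ref{sec:gmm} we turn to Gaussian mixture models
(\textsc{gmm}s). Let $\GMM$ be the class of sets $\{x\midc f(x)>s\}$, where
$s>0$ and $f$ is a convex combination of $N$ Gaussian densities on
$\Rset^d$. Its \textsc{vc} dimension is at least $N(d^2+3d)/2$ by
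\cite{AI}, and Lucic, Faulkner, Krause and Feldman~\cite{LFKF} give the
upper bound $O(N^4d^4)$. For the related radial basis function networks,
whose units are spherical, Schmitt~\cite{Sch} proved a lower bound of order
$dN\log N$. We obtain the lower bound $\Omega(d^2N\log N)$ for $\GMM$
whenever $d,N\ge2$.

\section{VC dimension of congruent ellipsoids}\label{sec:congruent}

Put $B:=(d^2+3d)/2$ and $[n]:=\{1,\ldots,n\}$, and let $e_1,\ldots,e_d$ be
the standard basis. We may assume that $E=\{x\midc \tp xAx<1\}$ with
$A=\diag(\lambda_1,\ldots,\lambda_d)$. Two distinct indices $i,j$ are
\emph{twins} if $\lambda_i=\lambda_j$. We mostly use the coordinates
$y=A^{1/2}x$, in which $E$ is the unit ball. A \emph{copy} is a member of
$\C(E)$ written in these coordinates.

The space of symmetric $d\times d$ matrices is the direct sum of
\[
\U:=\{U\midc u_{ij}=0\text{ if }\lambda_i=\lambda_j\}
\quad\text{and}\quad
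\R:=\{R\midc R_{ij}=0\text{ if }\lambda_i\ne\lambda_j\}.
\]
For $\lambda_i\ne\lambda_k$ put
$\kappa_{ik}:=\lambda_k/(\lambda_k-\lambda_i)$. For $U\in\U$ define
$R(U)\in\R$ by
\begin{equation}\label{eq:R}
R(U)_{ij}:=\sum_{k\,;\,\lambda_k\ne\lambda_i}\kappa_{ik}u_{ik}u_{jk}
\qquad(\lambda_i=\lambda_j).
\end{equation}
Since $\lambda_i\kappa_{ik}=-\lambda_k\kappa_{ki}$, the matrix $R(U)$ lies
in the hyperplane $\R_0:=\{R\in\R\midc\sum_i\lambda_iR_{ii}=0\}$.

\begin{lemma}\label{lem:expand}
For any $U\in\U$ and $w,z\in\Rset^d$ there are copies
$\{y\midc f_\eps(y)<0\}$ such that, as $\eps\to0$ and uniformly for bounded $y$,
\begin{align*}
f_\eps(y)={}&\norm y^2-1+\eps\left(\tp yUy+2\tp wy\right)\\
&+\eps^2\left(\tp yR(U)y+2\tp zy+\norm w^2\right)+O(\eps^3).
\end{align*}
\end{lemma}

\begin{proof}
For skew-symmetric $\Omega,\Omega'$, conjugating $A$ by the rotation
$\exp(\eps\Omega+\eps^2\Omega')$ gives
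\[
A_\eps=A+\eps[\Omega,A]
+\eps^2\left([\Omega',A]+\tfrac12[\Omega,[\Omega,A]]\right)+O(\eps^3).
\]
We have $[\Omega,A]_{ij}=(\lambda_j-\lambda_i)\Omega_{ij}$, so these
commutators fill out $\U$. Take
$\Omega_{ij}=\sqrt{\lambda_i\lambda_j}\,u_{ij}/(\lambda_j-\lambda_i)$ if
$\lambda_i\ne\lambda_j$, and $\Omega_{ij}=0$ otherwise. For
$\lambda_i=\lambda_j$, the $(i,j)$ entry of $\frac12[\Omega,[\Omega,A]]$ is
then $\lambda_iR(U)_{ij}$. Choose $\Omega'$ so that $[\Omega',A]$ cancels the
other entries. Thus
\[
P_\eps:=A^{-1/2}A_\eps A^{-1/2}=I+\eps U+\eps^2R(U)+O(\eps^3).
\]
Now expand $f_\eps(y):=\tp{(y+v)}P_\eps(y+v)-1$, where
$v=\eps w+\eps^2(z-Uw)$.\qed
\end{proof}

Let $I_j:=\{i<j\midc\lambda_i\ne\lambda_j\}$. A matrix $U\in\U$ is determined
by its \emph{lower rows} $(u_{ji})_{i\in I_j}\in\Rset^{I_j}$, which can be
chosen freely. If we fix a basis of each $\Rset^{I_j}$, the coefficients of
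the lower rows form a linear coordinate system on $\U$. We call it a system
of \emph{row coordinates}. Each row coordinate has the form
$U\mapsto\tp{e_j}Uv$ with $v\in\Rset^{I_j}\subset\Rset^d$, and its sign can be
detected at a point near $e_j$, because
\begin{equation}\label{eq:row}
\tp{(e_j+\delta v)}U(e_j+\delta v)=2\delta\,\tp{e_j}Uv+\delta^2\,\tp vUv .
\end{equation}

When $d\ge3$ and $\lambda_1\ne\lambda_3$, let $\Pi$ be the orthogonal
projection onto the $\lambda_3$-eigenspace $W$ of $A$, and define
\[
F:\U\to\R_0\times\Rset,\qquad F(U):=\left(R(U),\ \norm{\Pi Ue_1}^2\right).
\]

\begin{lemma}\label{lem:criterion}
Let $d\ge3$ and $\lambda_1\ne\lambda_3$. Suppose that there are a system of
row coordinates and a value $F_0$ such that every open orthant of the system
contains a point $U$ at which $F(U)=F_0$ and the derivative $DF(U)$ is
surjective. Then $\VC{\C(E)}\ge B$.
\end{lemma}

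\begin{proof}
Each open orthant $\sigma$ contains a compact set $\mathcal B_\sigma$ whose
image under $F$ is a neighbourhood of $F_0$. To each row coordinate
$\tp{e_j}Uv$ attach the unit vector
$y=(e_j+\delta v)/\norm{e_j+\delta v}$, and let $K$ be the family of these
vectors. By \eqref{eq:row} we can fix $\delta>0$ so that, on every
$\mathcal B_\sigma$, each $\tp yUy$ has the sign of the corresponding
coordinate.

Next, let $J_0$ consist of the vectors $\pm e_i$ for $i\in[d]$ and
$(e_i+e_j)/\sqrt2$ for twins $i<j$. For $0\le c<1$, obtain $J_c$ from $J_0$
by replacing each $\xi\in J_0\cap W$ with the unit vector
$ce_1+\sqrt{1-c^2}\,\xi$. Put $w(U):=-c\,\Pi Ue_1$. Then
\begin{equation}\label{eq:vanish}
\tp yUy+2\tp{w(U)}y=0\qquad(y\in J_c,\ U\in\U).
\end{equation}
Indeed, both terms vanish at a vector that was not replaced, and at a replaced
vector they equal $\pm2c\sqrt{1-c^2}\,\tp\xi Ue_1$ with opposite signs.

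The linear map
\[
\R\times\Rset^d\to\Rset^{J_c},\qquad
(S,z)\mapsto\left(\tp ySy+2\tp zy\right)_{y\in J_c}
\]
is an isomorphism for $c=0$: the values at $\pm e_i$ determine $S_{ii}$ and
$z_i$, and the remaining values determine the entries $S_{ij}$. Fix $c>0$ so
small that the map is still an isomorphism, and that adding $2\tp{w(U)}y$ does
not change the sign of $\tp yUy$ for $y\in K$ and
$U\in\bigcup_\sigma\mathcal B_\sigma$.

Apply Lemma~\ref{lem:expand} with $w=w(U)$. If $F(U)=(R,g)$, the coefficient
of $\eps^2$ at a unit vector $y$ is
\[
G_y(U,z):=\tp y(R+c^2gI)y+2\tp zy .
\]
Let $\tau_y$ be the value of this expression for $(R,g)=F_0$ and $z=0$. Since
$I\notin\R_0$, the map $(R,g)\mapsto R+c^2gI$ is an isomorphism from
$\R_0\times\Rset$ onto $\R$. Hence, for each $\sigma$, the vectors
$(G_y(U,z))_{y\in J_c}$ with $U\in\mathcal B_\sigma$ and $z\in\Rset^d$ cover a
neighbourhood of $(\tau_y)_{y\in J_c}$. So we can give the numbers
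$G_y(U,z)-\tau_y$ arbitrary nonzero signs while keeping
$U\in\mathcal B_\sigma$. By \eqref{eq:vanish},
\begin{align*}
f_\eps\left(\sqrt{1-\eps^2\tau_y}\;y\right)
&=\eps^2\left(G_y(U,z)-\tau_y\right)+O(\eps^3)&&(y\in J_c),\\
f_\eps(y)&=\eps\left(\tp yUy+2\tp{w(U)}y\right)+O(\eps^2)&&(y\in K).
\end{align*}
There are finitely many sign patterns, so one small $\eps>0$ serves for all
of them. The points on the left are therefore distinct and shattered. Their
number is $d+\dim\R+\dim\U=B$.\qed
\end{proof}

The following combinatorial lemma is needed only when there are twins. The
first step of its proof is the usual random construction of selectors in
group testing; see \cite{DGV}.

\begin{lemma}\label{lem:select}
There is a positive integer $C$ such that, for every $k\ge1$, there is a list
$\Phi_k$ of at most $Ck$ triples $\phi=(H,a,\gamma)$, with $H\subseteq[k]$,
$a\in\{3,\ldots,10\}$ and $\gamma\in[1,2]$, that has the following property.
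Fix any signs $s_\phi\in\{\pm1\}$, and let $\theta_{l,a}$ $(l\in[k]$,
$3\le a\le10)$ be independent and uniform in $[1,2]$. Then, with probability
at least $1-1/(2k^2)$, for every nonempty $T\subseteq[k]$ there are
$\phi=(H,a,\gamma)\in\Phi_k$ and $l$ such that
\[
H\cap T=\{l\}\quad\text{and}\quad s_\phi(\theta_{l,a}-\gamma)<0 .
\]
\end{lemma}

\begin{proof}
Let $h\in\{1,2,4,\ldots\}$ with $h\le k$, and put $x:=k/h$,
$D:=\lceil\log(4ex)\rceil\le5x$ and $M:=\lceil4\sqrt x\,\rceil$. Say that a
map $[k]\to[512h]$ \emph{spreads} $T$ if at least $|T|/2$ of its fibres meet
$T$ in exactly one element.

Suppose $h\le t=|T|<2h$. If a map does not spread $T$, then more than $t/4$
elements of $T$ repeat the value of an earlier element. For a uniformly
random map, each element does so with conditional probability at most
$2^{-8}$. So the map fails to spread $T$ with probability at most
$2^t2^{-8t/4}=2^{-t}$. Since
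\[
\sum_{t\ge h}\binom kt2^{-Dt}\le\sum_{t\ge1}(ex)^t(4ex)^{-t}<1,
\]
there are $D$ maps such that each $T$ with $h\le|T|<2h$ is spread by one of
them.

For each $h$, put into $\Phi_k$ all triples $(H,a,\gamma)$ in which $H$ is a
fibre of one of these maps and $\gamma\in\{1,1+1/M,\ldots,2\}$. This
contributes $O(hDM)=O(kx^{-1/2}\log(2x))$ triples. The values of $x$ are at
least $1$ and form a geometric progression, so the total is $O(k)$.

Call $l\in[k]$ \emph{$h$-bad} if one of the $D$ fibres $H$ containing $l$
satisfies $s_{(H,a,\gamma)}(\theta_{l,a}-\gamma)\ge0$ for all $a$ and
$\gamma$. For a given $H$, this confines each of the eight numbers
$\theta_{l,a}$ to an interval of length at most $1/M$. Thus $l$ is $h$-bad
with probability at most $DM^{-8}\le5\cdot4^{-8}x^{-3}$, independently for
different $l$. With $n:=\lceil h/2\rceil$, the probability that at least $n$
indices are $h$-bad is at most
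\[
\binom kn\left(5\cdot4^{-8}x^{-3}\right)^n
\le\left(10e\cdot4^{-8}x^{-2}\right)^n
\le(40x)^{-2n}\le\frac{40^{-h}h^2}{k^2}.
\]
The sum over $h$ is less than $1/(2k^2)$. Outside these events, take any
nonempty $T$, the $h$ with $h\le|T|<2h$, and a map that spreads $T$. At least
$n$ elements of $T$ share their fibre with no other element of $T$, and one
of them is not $h$-bad. It is the required $l$.\qed
\end{proof}

Put $\Delta:=2C+21$. We now verify the hypothesis of
Lemma~\ref{lem:criterion}. We start from a band matrix in the closure of an
orthant, where $F$ depends only on the squares of the entries, and then move
into the interior along a level set of $F$. A transversality step of this
kind is familiar from inverse eigenvalue problems for graphs~\cite{BBF}.

\begin{lemma}\label{lem:orthants}
If $d\ge3$ and $|i-j|\ge\Delta$ for all twins $i,j$, then the hypothesis of
Lemma~\ref{lem:criterion} holds.
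\end{lemma}

\begin{proof}
Note that $\lambda_1\ne\lambda_3$. Call $u_{ij}$ a \emph{band entry} if
$1\le|i-j|\le10$. Let $\rho\in(0,1)$ be a small number, to be fixed later.

\emph{The coordinates.} Suppose that $j$ has $k\ge1$ smaller twins, and call
them $i_1<\cdots<i_k$. There are $2Ck$ indices $n$ such that
$i_l+10<n<i_l+\Delta-10$ for some $l$. They belong to $I_j$, and they are at
distance more than $10$ from $j$ and from all its twins. Choose distinct
indices $n(\phi,\pm)$ of this kind for $\phi=(H,a,\gamma)\in\Phi_k$, and put
\[
v^\pm_{j,\phi}:=e_{n(\phi,\pm)}+\sum_{l\in H}\rho^{-i_l}
\left(\frac{e_{i_l+a}}{\kappa_{j,i_l+a}}
\pm\gamma\,\frac{e_{i_l+2}}{\kappa_{j,i_l+2}}\right).
\]
These vectors are supported in $I_j':=\{n\in I_j\midc n<j-10\}$, and their
first terms make them linearly independent. Extend them to a basis of
$\Rset^{I_j'}$. If $j$ has no smaller twin, take any basis of
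$\Rset^{I'_j}$. In both cases adjoin the $e_n$ with $n\in I_j\setminus I_j'$.
This defines row coordinates, among which are all the band entries.

Fix an orthant. It prescribes a sign $\sigma_{i,a}$ for each band entry
$u_{i,i+a}$, a sign $s^\pm_{j,\phi}$ for the coefficient of
$v^\pm_{j,\phi}$, and signs for the remaining coordinates.

\emph{Choice of weights.} Given numbers $\theta_{i,a}\in[1,2]$ ($i\in[d]$,
$3\le a\le10$), and $j$, $\phi=(H,a,\gamma)$ as above, let
$\psi^\pm_{j,\phi}\in\Rset^k$ have $l$-th component
\[
\sigma_{i_l,a}\,\theta_{i_l,a}\pm\gamma\,\sigma_{i_l,2}
\quad\text{if }l\in H,\qquad0\quad\text{if }l\notin H .
\]
We claim that the $\theta_{i,a}$ can be chosen so that, for every such $j$,
the vectors $s^\pm_{j,\phi}\psi^\pm_{j,\phi}$ positively span $\Rset^k$, that
is, generate $\Rset^k$ as a convex cone.

If this fails for $j$, some nonzero $\alpha\in\Rset^k$ has nonnegative inner
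product with all these vectors. Let $T$ be the support of $\alpha$. Whenever
$H\cap T=\{l\}$, multiplying the two inequalities that belong to $\phi$ gives
\[
s^+_{j,\phi}\,s^-_{j,\phi}\;\alpha_l^2\left(\theta_{i_l,a}^2-\gamma^2\right)\ge0 .
\]
By Lemma~\ref{lem:select} with $s_\phi=s^+_{j,\phi}s^-_{j,\phi}$, a uniformly
random choice of the $\theta_{i,a}$ fails for $j$ with probability at most
$1/(2k^2)$. The indices $j$ with a given eigenvalue have different values of
$k$, and $\sum_k1/(2k^2)<1$. Different eigenvalues involve disjoint sets of
variables $\theta_{i,a}$. This proves the claim. The choice does not depend
on $\rho$.

\emph{A band matrix.} For $\lambda_i\ne\lambda_j$ put
\[
b_{ij}:=\kappa_{ij}e_i+\kappa_{ji}e_j
=\frac{\lambda_i\lambda_j}{\lambda_j-\lambda_i}
\left(\frac{e_i}{\lambda_i}-\frac{e_j}{\lambda_j}\right).
\]
The vectors $b_{i,i+1}$ form a basis of the hyperplane
$\{q\midc\sum_i\lambda_iq_i=0\}$, and $b_{i,i+a}$ is a linear combination of
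$b_{i,i+1},\ldots,b_{i+a-1,i+a}$. Twins are more than $20$ apart. So, if only
the band entries of $U$ are nonzero and $t_{i,a}:=u_{i,i+a}^2$, then
\eqref{eq:R} gives
\begin{equation}\label{eq:band}
F(U)=\Bigl(\diag\Bigl(\sum_{i,a}t_{i,a}b_{i,i+a}\Bigr),\ t_{1,2}\Bigr).
\end{equation}
Here and below $1\le a\le10$ and $i+a\le d$. Set
\[
t_{i,2}:=\rho^{2i},\qquad
t_{i,a}:=\rho^{2i}\theta_{i,a}^2\quad(a\ge3),\qquad
t_{i,1}:=\rho^{2i-20}-t_i',
\]
where the $t_i'$ are defined by
$\sum_it'_ib_{i,i+1}=\sum_i\sum_{a\ge2}t_{i,a}b_{i,i+a}$. Then
$t_i'=O(\rho^{2i-18})$ as $\rho\to0$, so $t_{i,1}>0$ for small $\rho$. Let
$U^0$ be the matrix with band entries $\sigma_{i,a}\sqrt{t_{i,a}}$ and all
other entries zero. By \eqref{eq:band},
\[
F(U^0)=F_0:=\Bigl(\diag\Bigl(\sum_i\rho^{2i-20}b_{i,i+1}\Bigr),\ \rho^2\Bigr),
\]
and this value is the same for all orthants.

\emph{The derivative.} Let $\mathcal T\subseteq\U$ be the convex cone in which
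the band entries are arbitrary and every other row coordinate is zero or has
its prescribed sign. We show that, for small $\rho$,
\begin{equation}\label{eq:onto}
DF(U^0)\,\mathcal T=\R_0\times\Rset .
\end{equation}
All band entries of $U^0$ are nonzero. Hence, by \eqref{eq:band}, varying
$u_{13}$ and the $u_{i,i+1}$ produces every pair $(R,g)$ with $R\in\R_0$
diagonal. It remains to produce the pairs $(R,0)$ with $R$ in the space $\R'$
of members of $\R$ with zero diagonal.

Let $v=v^\pm_{j,\phi}$ and $V=e_j\tp v+v\tp{e_j}$, so that
$s^\pm_{j,\phi}V\in\mathcal T$. No entry is nonzero in both $V$ and $U^0$.
Therefore $DF(U^0)V=(R',0)$ with $R'\in\R'$. We compute $R'$ from
\eqref{eq:R}. In the block of the eigenvalue $\lambda_j$, the only entries
above the diagonal that can be nonzero are
\[
R'_{i_lj}=\sum_{n\in I_j'}\kappa_{jn}\,u^0_{i_ln}\,v_n=(\psi^\pm_{j,\phi})_l
\qquad(l\in[k]).
\]
In the other blocks, $R'_{nn'}=\kappa_{nj}(v_nu^0_{n'j}+u^0_{nj}v_{n'})$. The
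entries of $v$ are $O(\rho^{\Delta-j})$, and those in the $j$-th column of
$U^0$ are $O(\rho^{j-11})$. So these other blocks tend to zero with $\rho$.

The entries $R'_{i_lj}$, taken over all $j$ and $l$, are coordinates on $\R'$.
By the choice of weights, the limits of the matrices $s^\pm_{j,\phi}R'$
positively span $\R'$. A finite family positively spans a space exactly when
the origin is interior to its convex hull, and this is an open condition.
Hence \eqref{eq:onto} holds for small $\rho$. There are finitely many sign
patterns, so we can fix one $\rho$ for all of them.

\emph{Entering the orthant.} Take $V_0$ in the open orthant. By
\eqref{eq:onto} there is $V_1\in\mathcal T$ with $DF(U^0)(V_0+V_1)=0$. Since
$DF(U^0)$ is surjective, the implicit function theorem gives a curve
\[
U(s)=U^0+s(V_0+V_1)+o(s)
\]
on which $F=F_0$. For small $s>0$, the band entries of $U(s)$ have the signs
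of those of $U^0$, and the other row coordinates have the signs of those of
$V_0$. Thus $U(s)$ lies in the open orthant, and $DF(U(s))$ is still
surjective.\qed
\end{proof}

The two lowest dimensions are treated directly, in the original coordinates.

\begin{lemma}\label{lem:plane}
If $d\le2$ and $m(E)=1$, then $\VC{\C(E)}\ge B$.
\end{lemma}

\begin{proof}
The translates of an interval shatter two nearby points. Let $d=2$. After a
dilation, $A$ has eigenvalues $1\pm r$ with $0<r<1$. For $h\in\Rset$,
$\sigma\in\{\pm1\}$ and small $\eps>0$, the matrix
\[
A_\eps:=\begin{pmatrix}1+\eps h&\sigma\sqrt{r^2-\eps^2h^2}\\
\sigma\sqrt{r^2-\eps^2h^2}&1-\eps h\end{pmatrix}
\]
has the same eigenvalues. For $z\in\Rset^2$ put $v:=\eps A_0^{-1}z$ and
$f_\eps(x):=\tp{(x+v)}A_\eps(x+v)-1$. At the four points
$\pm\sqrt{1-\eps}\,e_1$ and $\pm\sqrt{1-\eps}\,e_2$, the values of
$f_\eps/\eps$ tend to $h-1\pm2z_1$ and $-h-1\pm2z_2$. These limits can be any
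four numbers with sum $-4$. At $p:=(e_1+e_2)/\sqrt2$, the value of $f_\eps$
tends to $\sigma r$. Hence, for small $\eps$, every subset of the five points
that contains one of the first four is cut out. The remaining subsets
$\emptyset$ and $\{p\}$ are cut out by translates of $E$ lying in the
halfplane $x_1+x_2>1$.\qed
\end{proof}

We turn to upper bounds. The first inequality below is due to Akama and
Irie~\cite{AI}, and we include a proof for completeness.

\begin{lemma}\label{lem:upper}
We have $\VC{\E}\le B$ and $\VC{\C(E)}<8d(d-m(E)+1)+8$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $2$ form a space of dimension $B+1$. Let
$\mathrm{tr}\,f$ be the trace of the quadratic part of $f$. If $|X|=B+1$, there
is a linear relation $\sum_{x\in X}\alpha_xf(x)=\beta\,\mathrm{tr}\,f$, valid
for all such $f$, with $\alpha\ne0$ and $\beta\ge0$. Suppose that an ellipsoid
$\{f<0\}$ cuts out $\{x\midc\alpha_x>0\}$. After adding a small positive
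constant, $f$ has no zero in $X$. Then the left side of the relation is
negative and the right side is not. So $X$ is not shattered.

Let $\lambda$ be an eigenvalue of $A$ of multiplicity $m=m(E)$. There are
fixed signs $s_1,\ldots,s_{d-m}$ such that each member of $\C(E)$ has the form
\[
\Bigl\{x\midc\lambda\norm x^2+\sum_{l=1}^{d-m}s_l(\tp{a_l}x)^2+\tp{a_0}x+c<0\Bigr\}.
\]
For fixed $x$, the expression is a polynomial of degree at most $2$ in the
$p:=d(d-m+1)+1$ parameters $a_0,\ldots,a_{d-m},c$. Zeros on a finite set can
be removed by increasing $c$ slightly. Warren's theorem~\cite{War} states
that $n\ge p$ polynomials of degree at most $D$ in $p$ variables have at most
$(4eDn/p)^p$ sign patterns without zeros. So a shattered set of $n\ge p$
points satisfies $2^{n/p}\le8en/p$, which forces $n<8p$.\qed
\end{proof}

We can now prove Theorem~\ref{main}, with $c_0:=1/(\Delta+1)$. Let
$m=m(E)\le\max\{1,c_0d\}$. By Lemmas~\ref{lem:plane} and~\ref{lem:upper}, it
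suffices to prove $\VC{\C(E)}\ge B$ for $d\ge3$. Write the eigenvalues in
increasing order into rows of length $m$, and renumber them column by column.
Twins lie in different columns, and in equal or adjacent rows. Each column
has at least $\lfloor d/m\rfloor$ entries. So twins, if there are any, now
differ by at least $\lfloor d/m\rfloor-1\ge\Delta$, and
Lemmas~\ref{lem:orthants} and~\ref{lem:criterion} apply.

If instead $m\ge15d/16+1$, then $d\ge16$, and Lemma~\ref{lem:upper} gives
$\VC{\C(E)}<d^2/2+8<B$.\qed

\section{VC dimension of unions of ellipsoids}\label{sec:unions}

We begin with the lower bound of Theorem~\ref{thm:unions}. For positive
integers $b,p,t$ with $p\le b$, a \emph{$(b,p,t)$-switch} is a family of maps
$h_1,\ldots,h_p:[b]\to\{0,1\}^t$ such that, for all
$\ell_1,\ldots,\ell_p\in\{0,1\}^t$, there are distinct
$z_1,\ldots,z_p\in[b]$ with $h_v(z_v)=\ell_v$ for every $v$. A bijection
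$[2]\to\{0,1\}$ is a $(2,1,1)$-switch.

\begin{lemma}\label{lem:switch}
For every $\eta>0$ there is a $(b,p,t)$-switch with $b\ge1/\eta$ and
$pt\ge(1-\eta)b\log b$.
\end{lemma}

\begin{proof}
For large $n$, let $b:=2^n$ and $p:=\lfloor(1-1/n)b\rfloor$. Let $g$ be the
least power of $2$ with $g\ge3n^2$, and put $t:=n-\log g$. Then
$pt/(b\log b)\to1$. Choose the $h_v$ independently and uniformly among the
maps all of whose fibres have size $g$.

If they do not form a switch, then by Hall's theorem there are $s\le p$
indices $v$ and labels $\ell_v$ whose fibres $h_v^{-1}(\ell_v)$ all lie in one
set of size $s$. There are at most $b^{3s}$ choices of the indices, the labels
and the set. For each choice the probability is at most
$(s/b)^{gs}\le e^{-3ns}\le b^{-4s}$. Since $\sum_{s\ge1}b^{-s}<1$, a switch
exists.\qed
\end{proof}

Fix a switch and positive integers $q,L$. An \emph{address} is a word
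$\alpha=\alpha_0\alpha_1\cdots\alpha_L\in[q]\times[b]^L$, and a \emph{route}
is a word $\omega=\omega_1\cdots\omega_L\in[b]^L$. A \emph{test} is a tuple
$\tau=(l,\bar\alpha,\bar\omega,v,s)$ with
\[
l\in[L],\quad\bar\alpha\in[q]\times[b]^{L-l},\quad
\bar\omega\in[b]^{l-1},\quad v\in[p],\quad s\in[t].
\]
There are $Lqb^{L-1}pt$ tests. Let $Z_\tau$ be the set of $z\in[b]$ for which
the $s$-th bit of $h_v(z)$ is $1$. The pair $(\alpha,\omega)$ \emph{passes}
$\tau$ if $\alpha$ begins with $\bar\alpha z$ for some $z\in Z_\tau$, and
$\omega$ begins with $\bar\omega v$.

For the $(2,1,1)$-switch, the next lemma is the rectangle construction of
\cite{PT,KMP}, in the form given by Kalmanovich and
Kontorovich~\cite[Lemma~3.1]{KK}. We use larger switches to reach the
leading constant.

\begin{lemma}\label{lem:route}
For every set $Y$ of tests, one can assign a route $\omega(\alpha)$ to each
address $\alpha$ so that $Y$ is exactly the set of tests passed by at least
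one pair $(\alpha,\omega(\alpha))$.
\end{lemma}

\begin{proof}
We choose the $l$-th letters of all routes for $l=1,\ldots,L$ in turn, so that
\[
\alpha\mapsto(\alpha_0\cdots\alpha_{L-l},\ \omega_1(\alpha)\cdots\omega_l(\alpha))
\]
is a bijection onto $([q]\times[b]^{L-l})\times[b]^l$. This holds for $l=0$.
At step $l$, fix $\bar\alpha$ and $\bar\omega$. For each $z\in[b]$, exactly
one address $\alpha^z$ begins with $\bar\alpha z$ and has a route beginning
with $\bar\omega$. Let the $s$-th bit of $\ell_v$ be $1$ precisely when
$(l,\bar\alpha,\bar\omega,v,s)\in Y$. By the definition of a switch, some
permutation $\pi$ of $[b]$ satisfies $h_v(\pi^{-1}(v))=\ell_v$ for all
$v\in[p]$. Put $\omega_l(\alpha^z):=\pi(z)$. This preserves bijectivity. The
test $(l,\bar\alpha,\bar\omega,v,s)$ can be passed only by the address
$\alpha^z$ with $z=\pi^{-1}(v)$, and it is passed precisely when it belongs
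to $Y$.\qed
\end{proof}

\begin{lemma}\label{lem:encode}
\textup{(a)} There are vectors $\xi_\tau,\chi(\alpha)\in\Rset^{2b+1}$ and
$\xi'_\tau,\chi'(\omega)\in\Rset^2$ such that
$\langle\xi_\tau,\chi(\alpha)\rangle+\langle\xi'_\tau,\chi'(\omega)\rangle$
is negative if $(\alpha,\omega)$ passes $\tau$, and positive otherwise.

\textup{(b)} For the $(2,1,1)$-switch and any $d\ge2$, there are points
$P_\tau\in\Rset^d$ and ellipsoids $E_{\alpha,\omega}$ such that
$P_\tau\in E_{\alpha,\omega}$ if and only if $(\alpha,\omega)$ passes $\tau$.
\end{lemma}

\begin{proof}
Let $Q$ be large. For addresses, routes and their prefixes, put
$x(\alpha):=\sum_i\alpha_iQ^{-i}$ and $y(\omega):=\sum_i\omega_iQ^{-i}$. Given
$\tau$, put $k:=L-l+1$ and
\[
X_z:=Q^k\left(x(\alpha)-x(\bar\alpha z)\right),\qquad
X':=Q^l\left(y(\omega)-y(\bar\omega v)\right).
\]
As $Q\to\infty$, we have $X_z=O(1/Q)$ if $\alpha$ begins with $\bar\alpha z$.
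Otherwise $|X_z|=\Theta(Q^{k-i})$, where $i\le k$ is the first position of
disagreement. The corresponding statement holds for $X'$.

(a) The expression $Q\prod_{z\in Z_\tau}X_z^2+Q(X')^2-1$ tends to $-1$ if the
pair passes $\tau$, and to $+\infty$ otherwise. It is a linear combination of
the entries of $\chi(\alpha):=(1,x(\alpha),\ldots,x(\alpha)^{2b})$ and
$\chi'(\omega):=(y(\omega),y(\omega)^2)$, with coefficients depending only on
$\tau$ and $Q$.

(b) Here $Z_\tau=\{z\}$. Put $S:=X_z+Q^{1/2}X'$. If the pair passes $\tau$,
then $S=O(Q^{-1/2})$. Otherwise $|S|$ is bounded away from zero, because terms
whose orders are an integer and a half-integer power of $Q$ cannot cancel.
Let $P_\tau$ have coordinates $\zeta_1:=Q^{l-k+1/2}$,
$\zeta_2:=x(\bar\alpha z)+\zeta_1y(\bar\omega v)$, and $\zeta_i:=0$ for $i>2$.
The polynomial
\[
f(\zeta):=\left(x(\alpha)+y(\omega)\zeta_1-\zeta_2\right)^2-Q^{-L-2}\zeta_1
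\]
takes the value $Q^{-2k}(S^2-Q^{-1/2})$ at $P_\tau$. For large $Q$ this is
negative if the pair passes $\tau$, and positive otherwise. So we may take
$E_{\alpha,\omega}:=\{\zeta\midc f(\zeta)+\eta\norm\zeta^2<0\}$ with
$\eta>0$ small.\qed
\end{proof}

\begin{lemma}\label{lem:unionlower}
If there is a $(b,p,t)$-switch and $qb^L\le N$, then every $E\in\E$ satisfies
\[
\VC{\C(E)^{\cup N}}\ge\tfrac14\,d\,(d-m(E)-4b-4)\cdot Lqb^{L-1}pt .
\]
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec:congruent}. Put
$r_j:=\max\{0,\lfloor(|I_j|-2b-1)/2\rfloor\}$. Since
$\sum_j|I_j|=\dim\U\ge d(d-m(E))/2$, we have
$\sum_jr_j\ge d(d-m(E)-4b-4)/4$. For each $j$ with $r_j\ge1$, reserve disjoint
blocks in $I_j$: an address block of size $2b+1$, and $r_j$ route blocks of
size $2$. For $\nu\in[r_j]$ and a test $\tau$, let
$v_{j,\nu,\tau}\in\Rset^{I_j}$ equal $\xi_\tau$ on the address block,
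$\xi'_\tau$ on the $\nu$-th route block, and zero elsewhere.

Let $Y$ be a set of triples $(j,\nu,\tau)$. For each $(j,\nu)$, apply
Lemma~\ref{lem:route} to $\{\tau\midc(j,\nu,\tau)\in Y\}$, obtaining routes
$\omega^{j,\nu}(\alpha)$. Define $U_\alpha\in\U$ by letting its $j$-th lower
row equal $\chi(\alpha)$ on the address block,
$\chi'(\omega^{j,\nu}(\alpha))$ on the $\nu$-th route block, and zero
elsewhere. By Lemma~\ref{lem:encode}(a), the numbers
$\tp{e_j}U_\alpha v_{j,\nu,\tau}$ are nonzero, and $(j,\nu,\tau)\in Y$ if and
only if this number is negative for some $\alpha$.

Only finitely many matrices occur as $Y$ and $\alpha$ vary. By
\eqref{eq:row}, for one small $\delta>0$ the form $\tp yU_\alpha y$ has these
same signs at the unit vectors $y$ in the directions
$e_j+\delta v_{j,\nu,\tau}$. Lemma~\ref{lem:expand} with $w=z=0$ gives, for
each $\alpha$, a copy that contains exactly those of the unit vectors at which
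$\tp yU_\alpha y<0$. The union of these $qb^L\le N$ copies cuts out $Y$.\qed
\end{proof}

For the upper bound we use the sampling method of Clarkson and
Shor~\cite{CS}, and the fact that a $B$-dimensional polytope with at most $n$
vertices has at most $2\binom n{\lfloor B/2\rfloor}$
facets~\cite[Section~5.5]{Mat}.

\begin{lemma}\label{lem:unionupper}
For $N\ge2$ we have
$\VC{\E^{\cup N}}\le\frac12BN\left(\log N+O(\log\log4N)\right)$, with an
absolute implied constant.
\end{lemma}

\begin{proof}
Let $X$ be shattered, with $n:=|X|>B$, and put $x:=n/B$. We may assume that
the finitely many ellipsoids used have no point of $X$ on their boundaries.
Map $X$ into $\Rset^B$ by the monomials of degrees $1$ and $2$, so that the
ellipsoids become halfspaces. After a small perturbation, no $B+1$ points of
$X$ lie on a hyperplane.

Let $\mathcal S$ be the family of sets $X\cap\{f<0\}$, where $f$ is affine and
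has no zero in $X$. Call an open halfspace \emph{spanned} if its boundary
contains $B$ points of $X$. For $S\in\mathcal S$, the affine functions that
are nonpositive on $S$ and nonnegative on $X\setminus S$ form a nonzero pointed
polyhedral cone. An extreme ray of this cone gives a spanned halfspace such
that $S$ consists of the points inside it and some of its $B$ boundary points.
Thus $|\mathcal S|\le2^{B+1}\binom nB\le2(2ex)^B$.

Put $\Lambda:=\log(8ex)$. A uniformly random subset of $X$ contains a member of
$\mathcal S$ of size more than $B\Lambda$ with probability at most
$|\mathcal S|2^{-B\Lambda}\le1/2$. Hence at least half of the subsets of $X$
are unions of $N$ members of size at most $B\Lambda$. If $G$ is the number of
spanned halfspaces containing at most $B\Lambda$ points of $X$, it follows that
\begin{equation}\label{eq:count}
2^{n-1}\le(2^BG)^N .
\end{equation}

Keep each point of $X$ independently with probability $\rho:=1/(1+\Lambda)$.
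For each of the $G$ halfspaces, the probability that all its boundary points
and none of its inner points are kept is at least
$\rho^B(1-\rho)^{B\Lambda}\ge(\rho/e)^B$. These halfspaces correspond to
distinct facets of the convex hull of the kept points, except that there may
be two of them when exactly $B$ points are kept. Therefore
\[
G(\rho/e)^B\le2\binom n{\lfloor B/2\rfloor}\le2(2ex)^{B/2}.
\]
With \eqref{eq:count}, this gives
$x\le N\left(\frac12\log x+\log(1+\Lambda)+O(1)\right)$. So $x=O(N\log N)$,
and substituting this into the right side proves the lemma.\qed
\end{proof}

We now deduce Theorem~\ref{thm:unions}. Lemma~\ref{lem:unionupper} gives all
the upper bounds. Take the $(2,1,1)$-switch, $q=1$ and
$L=\lfloor\log N\rfloor$. There are $L2^{L-1}\ge\frac18N\log N$ tests. By
Lemmas~\ref{lem:route} and~\ref{lem:encode}(b), and by
Lemma~\ref{lem:unionlower} with $m(E)=1$,
\[
\VC{\E^{\cup N}}\ge\max\left\{1,\tfrac14d(d-13)\right\}\cdot\tfrac18N\log N
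\qquad(d,N\ge2).
\]
This proves the first assertion.

Next fix $\eta\in(0,1)$ and a switch from Lemma~\ref{lem:switch}. For
$N\ge b^2$, take $L=\lfloor\log N/\log b\rfloor-1$ and
$q=\lfloor N/b^L\rfloor$. Then $(1-\eta)N\le qb^L\le N$, and
Lemma~\ref{lem:unionlower} gives, when $d\ge m(E)+4b+4$,
\[
\VC{\C(E)^{\cup N}}\ge\tfrac14(1-\eta)^2\,d\,(d-m(E)-4b-4)\,N(\log N-2\log b).
\]
Let $d,N\to\infty$ with $m(E)=o(d)$, and then let $\eta\to0$. Since
$\C(E)\subseteq\E$, both asymptotic formulas follow.\qed

\section{A larger lower bound of VC dimension of GMMs}\label{sec:gmm}

In \cite{AI} the components of a mixture are placed far apart, and each one
shatters its own set of points. Here the components overlap and act on a common
set.

\begin{lemma}\label{lem:gmm}
Every finite set shattered by $\E^{\cup N}$ is shattered by $\GMM$.
\end{lemma}

\begin{proof}
Let $X$ be finite and $Y=X\cap\bigcup_{i=1}^N\{Q_i<1\}$, where
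$Q_i(x)=\tp{(x-\mu_i)}A_i(x-\mu_i)$ with $A_i$ positive definite. For $T>0$ put
\[
g_T(x):=\sum_{i=1}^N\exp\left(T(1-Q_i(x))\right).
\]
On $X\setminus Y$ we have $g_T\le N$, while on $Y$ we have $g_T\to\infty$ as
$T\to\infty$. So $\{g_T>N\}$ cuts out $Y$ for large $T$. Each summand is a
positive multiple of a Gaussian density, so this set belongs to $\GMM$.\qed
\end{proof}

Theorem~\ref{thm:unions} and Lemma~\ref{lem:gmm} yield:

\begin{corollary}
There is an absolute constant $c>0$ such that $\VC{\GMM}\ge c\,d^2N\log N$ for
all $d,N\ge2$. As $d,N\to\infty$,
\[
\VC{\GMM}\ge\left(\tfrac14-o(1)\right)d^2N\log N .
\]
\end{corollary}

\section{Conclusion}

Fixing the lengths of all semi-axes leaves the \textsc{vc} dimension of
ellipsoids unchanged, unless some length is repeated on a positive proportion
of the axes. The first-order part of a rigid motion labels one group of
points, and the second-order part labels the rest independently. Our constant
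$c_0$ is very small, and we do not know the largest proportion for which
Theorem~\ref{main} holds. For unions we have found the order of magnitude for
all $d,N\ge2$, but the leading constant only when both tend to infinity. For
\textsc{gmm}s we have proved only a lower bound, and we leave open whether
$d^2N\log N$ is the true order.

\end{document}
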